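# Exact Sparsity of the Edge Centrality Matrix Beyond Stem-Bud Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies which edges, present or absent, have a first-order effect on finite-horizon Gramian metrics of a discrete-time linear network with inputs at nodes. These edges form the support of the edge centrality matrix (ECM). Chanekar and Cortés gave a necessary condition for an edge to lie in this support when the network is a stem-bud. For every controllable directed network with generic weights and input gains, we find the exact support for the trace, for each eigenvalue, and for the regularized log-det and trace inverse. In a weakly connected $n$-node network without sinks, at horizons of at least $2n$, the edges that generically move the spectrum are precisely those leading from one cyclic class to the next. The bound $2n$ is optimal. In a strongly connected network, at horizons of at least $2n^2$, this cyclic pattern is the exact generic support for the trace, the log-det, the trace inverse, and every eigenvalue. Examples show that the trace can require a quadratic horizon, and that the log-det statement fails if strong connectivity is weakened to the absence of sinks.

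## I. Introduction

In power grids, transportation systems, and other networks, the actuators are often fixed while the interconnections can be changed. A designer then has to choose among quadratically many candidate edges, and a common approach is to rank them by the derivative of a controllability metric. Such a ranking cannot see an edge whose derivative is forced to vanish by the topology. This paper is concerned with identifying those edges from the graph.

### Literature review

The trace, determinant, trace inverse, and smallest eigenvalue of the controllability Gramian are standard measures of controllability [2], [3]. Their response to edge modification is studied in [4], [5]. Chanekar and Cortés [1] collect the derivatives with respect to all edge weights in the edge centrality matrix. Their structure theorem [1, Theorem IV.2] is the closest result to ours. It treats stem-bud networks, which consist of a path $1\to\cdots\to n$ and an edge from $n$ that closes a cycle of length $L_b$. It states that the edge $i\to j$ can have non-zero centrality only if $j-i\equiv1\pmod{L_b}$. The proof relies on the Gramian of such a network being diagonal [6], and it does not decide which of the permitted entries are non-zero. Later work applies the ECM to power systems [7], and studies first-order effects on edge flows [8] and on controllability scores [9]. We know of no description of its support for general graphs.

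We take the generic viewpoint of structural controllability [10] and use several known tools. The expansion of Gramian entries over pairs of walks of equal length is the equitrek rule of [11]. Generic spectral properties of graph Laplacians are proved in [12], [13], and the idea of deriving such properties from an irreducible determinant appears in [13]. The irreducibility statement we need is contained in [14]. Cyclic labelings of digraphs are classical [15], and our merging of nodes in Section IV is a form of Stallings folding [16].

### Statement of contributions

All results concern finite horizons and controllable networks with inputs at nodes. Stability is not assumed.

The first contribution, Theorem III.2, holds for every such network. For generic weights and gains, it gives the exact ECM support for the trace, for each eigenvalue (including the smallest), and for the regularized log-det and trace inverse.

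The second contribution, Theorem IV.1, extends the necessary condition of [1] to every weakly connected network, with the bud length replaced by a period of the graph. If there are no sinks and the horizon is at least $2n$, the condition is also generically sufficient for an edge to move the spectrum.

The third contribution, Theorem V.2, covers strongly connected networks at horizons of at least $2n^2$. There the condition is generically necessary and sufficient for each of the four types of metric in [1].

We also obtain the converse of the stem-bud theorem, for positive or generic weights and horizons of at least $2n$. For the unregularized log-det and trace inverse, we do not determine the support for every network. Section VI shows that it can be smaller than for the other metrics.

### Notation

We write $e_p$ for a canonical unit vector, $M^\top$ for the transpose, $\operatorname{adj}M$ for the adjugate, and $\rho(M)$ for the spectral radius. The symbol $M^T$ always denotes a power. The principal submatrix indexed by $\mathcal U$ is $M_{\mathcal U}$. The relation $M\ge0$ is entrywise, and $M\succ0$ means positive definite. A symmetric matrix is irreducible if the graph of its non-zero off-diagonal entries is connected. A sink is a node with no outgoing edge.

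## II. Problem Statement

Let $\mathcal G$ be a digraph on $\mathcal V=\{1,\dots,n\}$, $n\ge2$, with self-loops allowed. The pair $(i,j)$ stands for $i\to j$. Fix a set $\mathcal K\subseteq\mathcal V$ of input nodes and a finite horizon $T$. The dynamics and the Gramian are

$$x(t+1)=Ax(t)+Bu(t),\qquad W=\sum_{t=0}^{T-1}A^tBB^\top(A^t)^\top. \tag{1}$$

Here $a_{ji}=0$ unless $(i,j)$ is an edge, and $B$ has columns $b_k=g_ke_k$ for $k\in\mathcal K$.

A *realization* is a choice of real edge weights $a_{ji}$ and gains $g_k$. It is *positive* if all of them are positive. A property holds *generically* if it holds outside the zero set of a non-zero polynomial in these parameters. In particular, a rational function that is non-zero at one realization is generically non-zero.

We assume that the network is controllable, in the sense that $W\succ0$ for some realization. Then $W\succ0$ for generic weights and any non-zero gains. Moreover, every node is reached from $\mathcal K$ by a walk of length at most $n-1$.

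For any pair $(i,j)$, edge or not, let $A_w=A+we_je_i^\top$. A dot denotes the derivative with respect to $w$ at $w=0$. The product rule gives

$$\dot W=Y+Y^\top,\qquad Y=\sum_{k\in\mathcal K}\ \sum_{\substack{r,s\ge0\\ r+s+1<T}}(e_i^\top A^rb_k)\,(A^se_j)(A^{r+s+1}b_k)^\top. \tag{2}$$

For a symmetric matrix $P$, the ECM of [1] has entries

$$\Theta_P(j,i)=\tfrac12\operatorname{tr}(P\dot W). \tag{3}$$

The gradient of each metric below is $2\Theta_P$, cf. [1, Corollary III.2].

| Metric | $P$ |
|---|---|
| $\operatorname{tr}W$ | $I$ |
| $\log\det W$ | $W^{-1}$ |
| $-\operatorname{tr}W^{-1}$ | $W^{-2}$ |
| simple eigenvalue with unit eigenvector $v$ | $vv^\top$ |

The *regularized* log-det and trace inverse are obtained by replacing $W$ with $W+\varepsilon I$, $\varepsilon>0$, in both columns. The problem is to find

$$\operatorname{supp}\Theta_P=\{(i,j):\Theta_P(j,i)\ne0\}$$

from $\mathcal G$, $\mathcal K$, and $T$.

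## III. Edge Centrality Matrix of General Networks

The Gramian of a general network is not diagonal. We first identify its diagonal blocks and then use them to describe the ECM.

### A. Blocks of the Gramian

Let $\mathcal R_t(p)$ be the set of endpoints of walks of length exactly $t$ starting at $p$. Call two nodes *linked* if they belong to a common set $\mathcal R_t(k)$ with $k\in\mathcal K$ and $t<T$. The classes of the equivalence relation generated by linking are the *blocks*.

For $\mathcal U\subseteq\mathcal V$, let $\mathcal S(\mathcal U)$ be the set of pairs $(i,j)$ for which there exist $k\in\mathcal K$ and $r,s\ge0$, with $r+s+1<T$, such that

$$i\in\mathcal R_r(k),\qquad \mathcal R_s(j)\cap\mathcal U\ne\emptyset,\qquad \mathcal R_{r+s+1}(k)\cap\mathcal U\ne\emptyset. \tag{4}$$

In words, one input reaches $\mathcal U$ at the same time in two ways: through the candidate edge, and within the original network. Define

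$$\mathcal S_{\rm tr}=\bigcup_{p\in\mathcal V}\mathcal S(\{p\}),\qquad \mathcal S=\bigcup_{\text{blocks }\beta}\mathcal S(\beta).$$

**Proposition III.1** *(Structure of the Gramian and its derivative).* Fix a pair $(i,j)$ and a set $\mathcal U\subseteq\mathcal V$.

(i) For every realization, $W$ is block diagonal with respect to the blocks, and $\dot W_{\mathcal U}=0$ if $(i,j)\notin\mathcal S(\mathcal U)$.

(ii) For every positive realization, $W\ge0$, $\dot W\ge0$, and $W_\beta$ is irreducible for each block $\beta$. Moreover, $\dot W_{\mathcal U}\ne0$ if $(i,j)\in\mathcal S(\mathcal U)$.

*Proof.* The vector $A^te_p$ vanishes outside $\mathcal R_t(p)$, and it is positive on that set if the realization is positive. Hence $W_{pq}=0$ unless $p$ and $q$ are linked. Likewise, the term $(k,r,s)$ of $Y$ vanishes on $\mathcal U\times\mathcal U$ unless (4) holds. For a positive realization, all terms in (1) and (2) are non-negative, so both converses hold. ∎

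### B. The Support of the ECM

Positivity is enough to handle the trace. It says little about the smaller eigenvalues of a block, whose eigenvectors change sign. The next result shows that, generically, all eigenvalues of a block nevertheless respond to the same edges.

**Theorem III.2** *(Structure of ECM of general networks).* Under the assumptions of Section II, the following hold.

(i) For every realization and every symmetric $P$ that is block diagonal with respect to the blocks, $\operatorname{supp}\Theta_P\subseteq\mathcal S$.

(ii) For every positive realization, and for generic realizations, $\operatorname{supp}\Theta_I=\mathcal S_{\rm tr}$.

(iii) For generic realizations, all eigenvalues of $W$ are simple. Each unit eigenvector $v$ is supported in a single block $\beta$, and

$$\operatorname{supp}\Theta_{vv^\top}=\mathcal S(\beta).$$

(iv) Given $\varepsilon>0$, generically $\operatorname{supp}\Theta_P=\mathcal S$ for both $P=(W+\varepsilon I)^{-1}$ and $P=(W+\varepsilon I)^{-2}$.

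*Proof.* For block diagonal $P$, we have $\operatorname{tr}(P\dot W)=\sum_\beta\operatorname{tr}(P_\beta\dot W_\beta)$. Also, $\operatorname{tr}\dot W=\sum_p\dot W_{pp}$. Thus (i) and (ii) follow from Proposition III.1.

For (iii), fix a block $\beta$ and a pair $(i,j)\in\mathcal S(\beta)$. Consider the scalar polynomial

$$\Xi(\lambda)=\operatorname{tr}\big(\operatorname{adj}(\lambda I-W_\beta)\,\dot W_\beta\big).$$

The product of its values at the eigenvalues of $W_\beta$ equals $\det\Xi(W_\beta)$, which is a polynomial in the realization. We claim that this polynomial is non-zero.

Take a positive realization $(A,B)$ with $W\succ0$. For any positive diagonal matrix $D=\operatorname{diag}(\delta_p)$, the pair $(DAD^{-1},DB)$ is another realization. Since

$$DAD^{-1}+we_je_i^\top=D\big(A+w(\delta_i/\delta_j)e_je_i^\top\big)D^{-1},$$

its Gramian is $DWD$, with derivative $(\delta_i/\delta_j)D\dot WD$. By Proposition III.1(ii), Lemma A.1 in the Appendix applies with $U=W_\beta$ and $Z=\dot W_\beta$. It provides a choice of $D_\beta$ for which the polynomial $\Xi$ of the new realization vanishes at no eigenvalue of $D_\beta W_\beta D_\beta$. This proves the claim.

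Let $\lambda$ be an eigenvalue of the symmetric matrix $W_\beta$. If $\lambda$ is multiple, then $\operatorname{adj}(\lambda I-W_\beta)=0$. If $\lambda$ is simple with eigenvector $v$, the adjugate is a non-zero multiple of $vv^\top$. The claim therefore shows that, generically, every eigenvalue of $W_\beta$ is simple and satisfies $v^\top\dot W_\beta v\ne0$. This holds simultaneously for the finitely many choices of $\beta$ and $(i,j)\in\mathcal S(\beta)$. For pairs outside $\mathcal S(\beta)$, we have $\dot W_\beta=0$.

It remains to check that the whole spectrum is generically simple. A block with at least two nodes contains a non-empty set $\mathcal R_t(k)$ with $1\le t<T$. The last edge of a corresponding walk lies in $\mathcal S(\beta)$, so the argument above applies to this block. Finally, taking $D$ constant on each block multiplies the matrices $W_\beta$ by independent positive numbers, and these can be chosen to make their spectra disjoint. Hence the discriminant of the characteristic polynomial of $W$ is not identically zero.

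For (iv), let $(i,j)\in\mathcal S(\beta)$ for a block $\beta$. Take a positive realization and multiply its gains by $\sqrt c$. For $\ell\in\{1,2\}$ and small $c>0$, twice the ECM entry is

$$\operatorname{tr}\big((cW+\varepsilon I)^{-\ell}c\dot W\big)=\sum_{m\ge0}\binom{-\ell}{m}\varepsilon^{-\ell-m}c^{m+1}\operatorname{tr}(W^m\dot W).$$

By Proposition III.1(ii), $\operatorname{tr}(W^m\dot W)\ge\operatorname{tr}(W_\beta^m\dot W_\beta)>0$ for some $m$. The entry is thus a non-zero rational function of the realization. Together with (i), this gives (iv). ∎

Part (i) applies to every matrix $P$ listed in Section II. By (iii), $\mathcal S$ is generically the exact set of edges that move the spectrum of $W$ to first order.

**Remark III.3** *(Fixed gains).* Since $W$ depends on the gains only through their squares, (ii) holds for generic weights and any fixed non-zero gains. The same is true of (iii) for a single input, because the gain then only rescales $W$. With several inputs, (iii) can fail for fixed gains; see Section VI-C. •

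## IV. Edge Centrality Matrix of Networks Without Sinks

We now seek a closed form for $\mathcal S$. By (4), $\mathcal S$ contains no pair of nodes from different weak components, so we assume that $\mathcal G$ is weakly connected.

The *net length* of a walk in the underlying undirected graph is the number of edges traversed forward minus the number traversed backward. The *period* $d$ is the greatest common divisor of the net lengths of all closed walks, with $d=0$ if they all vanish. A labeling $\mathcal V\to\mathbb Z/\ell\mathbb Z$ that increases by one along every edge exists if and only if $\ell$ divides $d$ [15]. It is obtained by measuring net length from a base node, and is unique up to a constant.

Let $\phi$ be this labeling for $\ell=d$. Its level sets are the *cyclic classes*, and the *cyclic pattern* is

$$\mathcal C=\{(i,j):\phi(j)=\phi(i)+1\}.$$

We write $[p]$ for the block containing $p$.

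**Theorem IV.1** *(Cyclic structure of ECM).* Let $\mathcal G$ be weakly connected. Then $\mathcal S\subseteq\mathcal C$ at every horizon. If, in addition, $\mathcal G$ has no sinks and $T\ge2n$, the following hold.

(i) There is a map $\pi$ on the blocks with $\pi[p]=[q]$ for every edge $(p,q)$. It has exactly one cycle, whose length is $d$.

(ii) For every block $\beta$,

$$\mathcal S(\beta)=\{(i,j):\pi^s[j]=\pi^{s+1}[i]=\beta\text{ for some }s\ge0\}.$$

(iii) If $\beta$ lies on the cycle of $\pi$, then $\mathcal S(\beta)=\mathcal C$. In particular, $\mathcal S=\mathcal C$.

*Proof.* On $\mathcal R_t(p)$, the labeling equals $\phi(p)+t$. Hence $\phi$ is constant on blocks. If (4) holds for a block, then

$$\phi(j)+s=\phi(k)+r+s+1=\phi(i)+s+1.$$

This proves $\mathcal S\subseteq\mathcal C$.

For (i), let $\approx_h$ be the equivalence relation that defines the blocks at horizon $h$. It becomes coarser as $h$ grows, and the number of classes can drop at most $n-1$ times. Thus $\approx_h$ and $\approx_{h+1}$ coincide for some $h\in\{n,\dots,2n-1\}$.

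Suppose that $p\approx_hq$, and let $(p,p')$ and $(q,q')$ be edges. There is a sequence of sets $\mathcal R_{t_a}(k_a)$, with $k_a\in\mathcal K$ and $t_a<h$, such that the first contains $p$, the last contains $q$, and consecutive sets intersect. This is true even if $p=q$, because $h\ge n$. Since there are no sinks, consecutive sets $\mathcal R_{t_a+1}(k_a)$ also intersect. The first contains $p'$ and the last contains $q'$. Hence $p'\approx_{h+1}q'$, and so $p'\approx_hq'$.

It follows that $\pi$ is well defined on the classes of $\approx_h$. By induction on $t$,

$$\emptyset\ne\mathcal R_t(p)\subseteq\pi^t[p]\qquad\text{for all }p\in\mathcal V,\ t\ge0. \tag{5}$$

No further merging can therefore occur, and these classes are the blocks at horizon $T$.

The digraph of $\pi$ is weakly connected and has out-degree one. It therefore has a single cycle, say of length $\ell$. Since $\pi$ increases $\phi$ by one, $d$ divides $\ell$. Conversely, label the cycle by $\mathbb Z/\ell\mathbb Z$ and extend the labels backward along $\pi$. This gives a labeling of $\mathcal G$ that increases by one along every edge, so $\ell$ divides $d$.

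For (ii), the inclusion from left to right follows from (4) and (5). For the other inclusion, let $c\le n$ be the number of blocks. The image of $\pi^s$ lies on the cycle whenever $s\ge c-d$. Hence, if $\pi^s[j]=\pi^{s+1}[i]=\beta$ with $s\ge c$, the same holds with $s-d$ in place of $s$. We may thus assume $s\le n-1$. Choose $k\in\mathcal K$ and $r\le n-1$ with $i\in\mathcal R_r(k)$. Then $r+s+1\le2n-1<T$, and (5) gives (4).

For (iii), let $(i,j)\in\mathcal C$ and $s\ge c-d$. The blocks $\pi^s[j]$ and $\pi^{s+1}[i]$ lie on the cycle and have the same value of $\phi$. As the cycle has length $d$, they coincide. When $s$ increases, they visit every block of the cycle, and (ii) applies. ∎

With a single input $k$, every block in (i) has the form $\pi^t[k]$. The blocks then form a stem-bud network, possibly with a bud of length one. Thus the networks of [1] arise as quotients of general single-input networks without sinks.

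For a stem-bud network, $d=L_b$ and $\phi(p)=p$. For a directed line, $d=0$ and $\phi(p)=p$. In these cases, Theorem III.2(i) and the inclusion $\mathcal S\subseteq\mathcal C$ recover [1, Theorem IV.2]. The next result supplies the converse.

**Corollary IV.2** *(Exact structure for stem-bud networks).* Suppose that no node has more than one outgoing edge, and let $P\in\{I,W^{-1},W^{-2}\}$. Then $\operatorname{supp}\Theta_P=\mathcal S$ for every positive realization with $W\succ0$, and for generic realizations. For a stem-bud network with a bud of length $L_b$ and $T\ge2n$, this support is $\{(i,j):j-i\equiv1\pmod{L_b}\}$.

*Proof.* Each set $\mathcal R_t(k)$ has at most one element, so the blocks are single nodes. Hence $P$ is diagonal with positive diagonal entries, and Proposition III.1 applies term by term to $\sum_pP_{pp}\dot W_{pp}$. The last statement follows from Theorem IV.1(iii). ∎

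## V. Edge Centrality Matrix of Strongly Connected Networks

The unregularized log-det and trace inverse need a different argument, because the entries of $W^{-1}$ have mixed signs and can cancel for all weights. We rule out such cancellation inside a strongly connected component.

We use the following facts from Perron–Frobenius theory [17], [18]. Let $M$ be a positively weighted adjacency matrix of a strongly connected digraph with at least one edge and period $d$.

- The period equals the greatest common divisor of the directed cycle lengths.
- The eigenvalues of maximal modulus are simple, and equal $\rho(M)$ times the $d$th roots of unity.
- The eigenvalue $\rho(M)$ has positive left and right eigenvectors.
- The restriction of $M^d$ to each cyclic class has an entrywise positive power.

### A. Log-Det and Trace Inverse

**Proposition V.1** *(No cancellation within a component).* Let $\mathcal H$ be a strongly connected component of $\mathcal G$ containing an edge. Let $(i,j)$ belong to the cyclic pattern of the digraph $\mathcal H$. If $T\ge2n^2$, then for any fixed non-zero gains and generic weights,

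$$\Theta_{W^{-1}}(j,i)\ne0\qquad\text{and}\qquad\Theta_{W^{-2}}(j,i)\ne0.$$

*Proof.* In this proof, $d$ and $\phi$ refer to $\mathcal H$. Choose positive weights with $W\succ0$ such that $A_{\mathcal H}$ has strictly larger spectral radius than every other component. Rescale $A$ so that $\rho(A)=1$, which preserves $W\succ0$. Define

$$L=\sum_{t\ge0}\sigma^tA_w^tBB^\top(A_w^t)^\top,\qquad \Psi(\sigma,\tau,w)=L-\tau A_w^TL(A_w^T)^\top.$$

The series converges for $0<\sigma<1$ and small $w$. The matrix $\Psi(\sigma,\sigma^T,w)$ is the Gramian of $(\sqrt\sigma A_w,B)$ at horizon $T$. It therefore suffices to show that the $w$-derivatives of $\log\det\Psi$ and $\operatorname{tr}\Psi^{-1}$ at $w=0$ do not vanish identically on the curve $\tau=\sigma^T$.

*Step 1 (making $\tau$ independent of $\sigma$).* Set

$$\Delta=\det(I-\sigma A_w\otimes A_w),\qquad N_0=\Delta\det\Psi,\qquad N_1=\Delta\operatorname{tr}(\operatorname{adj}\Psi).$$

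We claim that $N_0$ and $N_1$ are polynomials in $(\sigma,\tau,w)$ of degree at most $n^2-n+1$ in $\sigma$.

Replace $A_w$ by an arbitrary matrix $M$. Then $N_0$ and $N_1$ are power series in $\sigma$, whose coefficients are polynomials in $\tau$ and the entries of $M$. If $M=V\operatorname{diag}(\lambda_p)V^{-1}$, then

$$(V^{-1}\Psi V^{-\top})_{pq}=(V^{-1}BB^\top V^{-\top})_{pq}\,\frac{1-\tau\lambda_p^T\lambda_q^T}{1-\sigma\lambda_p\lambda_q},\qquad \Delta=\prod_{p,q=1}^n(1-\sigma\lambda_p\lambda_q).$$

Each term in a minor of this matrix uses any position $(p,q)$ at most once. Hence $\Delta$ times a minor of order $n$ or $n-1$ is a polynomial of degree at most $n^2-n+1$ in $\sigma$. The determinant and cofactors of $\Psi$ are linear combinations of these minors, with coefficients independent of $\sigma$. So the higher coefficients of $N_0$ and $N_1$ vanish for diagonalizable $M$, and by density for all $M$. This proves the claim.

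The two derivatives of interest are $Q_0/(N_0\Delta)$ and $Q_1/N_0^2$, where

$$Q_0=\dot N_0\Delta-N_0\dot\Delta,\qquad Q_1=\dot N_1N_0-N_1\dot N_0.$$

Both numerators are polynomials in $(\sigma,\tau)$, of degree at most $2n^2-n+1<T$ in $\sigma$. The substitution $\tau=\sigma^T$ sends distinct monomials $\sigma^a\tau^b$ with $a<T$ to distinct powers of $\sigma$ (Kronecker's substitution). It is thus enough to prove that $Q_0$ and $Q_1$ are non-zero as polynomials in two variables.

*Step 2 (isolating the dominant modes).* Let $\omega$ be a primitive $d$th root of unity. Since $(i,j)$ lies in the cyclic pattern, conjugation by $\operatorname{diag}(\omega^{\phi(p)})$ multiplies $(A_w)_{\mathcal H}$ by $\omega$. For small $w$, the dominant eigenvalues of $A_w$ are therefore the simple eigenvalues $\mu(w)\omega^\ell$, $0\le\ell<d$. Here $\mu$ is real analytic, $\mu(0)=1$, and

$$\dot\mu=\frac{u_jv_i}{u^\top v}>0,$$

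where $u$ and $v$ are the left and right Perron vectors of $A_{\mathcal H}$.

Take real and imaginary parts of analytic eigenvectors, together with an analytic basis of the complementary invariant subspace. This gives a real analytic invertible matrix $S(w)$ with

$$S^{-1}A_wS=\begin{pmatrix}\mu\Omega&0\\0&A_1\end{pmatrix},\qquad S^{-1}B=\begin{pmatrix}B_0\\B_1\end{pmatrix}.$$

The $d\times d$ matrix $\Omega$ is constant and orthogonal, with $\Omega^d=I$, and $\rho(A_1)<1$. If $d=n$, the second block is omitted throughout.

Put $\xi=1-\sigma\mu^2$, $\eta=1-\tau\mu^{2T}$, and

$$G_t=\Omega^tB_0B_0^\top\Omega^{-t},\qquad H=\frac1d\sum_{t=0}^{d-1}G_t.$$

The sequence $G_t$ has period $d$, so $H$ commutes with $\Omega$. At $w=0$, the matrix $\sum_{t<T}G_t$ is a principal submatrix of $S^{-1}WS^{-\top}\succ0$. Hence $H\succ0$.

Below, "analytic" means analytic near $(\sigma,\tau,w)=(1,1,0)$. With $z=\sigma\mu^2$, the upper left block of $S^{-1}LS^{-\top}$ is

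$$\frac1{1-z^d}\sum_{t=0}^{d-1}z^tG_t=\frac H\xi+\text{an analytic term}.$$

The other blocks are analytic because $\rho(A_1)<1$. Since $H$ commutes with $\Omega$, we obtain

$$S^{-1}\Psi S^{-\top}=\begin{pmatrix}(\eta/\xi)H+\Psi_{00}&\Psi_{01}\\ \Psi_{01}^\top&\Psi_{11}\end{pmatrix}, \tag{6}$$

with $\Psi_{00}$, $\Psi_{01}$, and $\Psi_{11}$ analytic. At $(1,1,0)$, we have $\Psi_{11}=\sum_{t<T}A_1^tB_1B_1^\top(A_1^t)^\top$. This is again a principal submatrix of $S^{-1}WS^{-\top}$, so it is positive definite.

*Step 3 (both derivatives are unbounded).* Define the analytic matrices

$$R=\Psi_{00}-\Psi_{01}\Psi_{11}^{-1}\Psi_{01}^\top,\qquad J=S^{-\top}\begin{pmatrix}I\\-\Psi_{11}^{-1}\Psi_{01}^\top\end{pmatrix}.$$

The matrix $J$ has full column rank. The Schur complement of $\Psi_{11}$ in (6) is $(\eta H+\xi R)/\xi$. Thus, for $\eta>0$ and sufficiently small $\xi>0$,

$$\log\det\Psi=-d\log\xi+\log\det(\eta H+\xi R)+h_0, \tag{7}$$

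$$\operatorname{tr}\Psi^{-1}=\xi\operatorname{tr}\big(J(\eta H+\xi R)^{-1}J^\top\big)+h_1, \tag{8}$$

where $h_0$ and $h_1$ are analytic.

Fix $\tau<1$ close to $1$, differentiate at $w=0$, and let $\sigma\uparrow1$. Then $\eta=1-\tau$ stays fixed, $\xi\downarrow0$, and $\dot\xi=-2\sigma\dot\mu$. The derivative of (7) is

$$\frac{2d\sigma\dot\mu}{1-\sigma}+O(1),$$

so $Q_0\ne0$. The derivative of (8) converges to

$$\dot h_1-\frac{2\dot\mu}{1-\tau}\operatorname{tr}(JH^{-1}J^\top),$$

evaluated at $(1,\tau,0)$. As $\tau\uparrow1$, the term $\dot h_1$ stays bounded and the trace has a positive limit. The expression tends to $-\infty$, so $Q_1\ne0$. ∎

### B. A Common Support for All Metrics

**Theorem V.2** *(Structure of ECM of strongly connected networks).* Let the network be controllable and strongly connected. For generic realizations,

$$\operatorname{supp}\Theta_P=\mathcal C$$

in each of the following cases:

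(i) $P=vv^\top$ for any unit eigenvector $v$ of $W$, provided $T\ge2n$;

(ii) $P=I$, provided $T>n(n+1)/2$;

(iii) $P=W^{-1}$ or $P=W^{-2}$, provided $T\ge2n^2$.

In (ii) and (iii), the gains may be fixed at any non-zero values.

*Proof.* In every case, the support is contained in $\mathcal C$ by Theorems III.2(i) and IV.1.

For (i), the network has no sinks and the digraph of $\pi$ is strongly connected. Every block therefore lies on the cycle of $\pi$, and Theorems III.2(iii) and IV.1(iii) apply.

For (ii), let $(i,j)\in\mathcal C$ and choose an edge $(i,i')$. The nodes $j$ and $i'$ lie in the same cyclic class, so they have walks of a common length $s$ to a common node $p$. Choose $s$ minimal. Before time $s$, the two walks occupy distinct nodes. No unordered pair of positions can repeat, since otherwise both walks could be shortened. Hence $s\le n(n-1)/2$. Choose $k\in\mathcal K$ and $r\le n-1$ with $i\in\mathcal R_r(k)$. Then

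$$r+s+1\le n(n+1)/2<T,$$

and (4) holds with $\mathcal U=\{p\}$. Theorem III.2(ii) and Remark III.3 give the conclusion.

Case (iii) is Proposition V.1 with $\mathcal H=\mathcal G$. ∎

**Remark V.3** *(Prescribed weights).* For a strongly connected network, the proof of Proposition V.1 can start from any positive realization with $W\succ0$. Hence (iii) holds at $(cA,B)$ for all but finitely many $c>0$. This includes symmetric $A$, that is, connected undirected networks with positive weights. •

## VI. Examples

The following exact computations show the role of the hypotheses. Unless stated otherwise, there is one input, at node 1, with unit gain.

### A. Length of the Horizon

Consider the path $1\to\cdots\to n$ with a self-loop at $n$. Its period is one, so $\mathcal C$ contains every pair. The blocks are single nodes. For $(i,j)=(n,1)$, condition (4) forces $r\ge n-1$, then $\mathcal U=\{n\}$, and then $s\ge n-1$. Thus $(n,1)\in\mathcal S$ only if $T\ge2n$, and the horizon in Theorem IV.1 is optimal.

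Next, for $n\ge3$, take the path together with the edges $(n,1)$ and $(n-1,1)$. This is the Wielandt digraph [18], which is strongly connected with period one. Let $\ell=\lfloor(n-1)/2\rfloor$, and suppose that $(\ell,1)\in\mathcal S_{\rm tr}$. Then two walks from node 1 have the same endpoint and the same length, less than $T$. One uses the new edge once, and the other does not use it.

Each walk consists of cycles through node 1 followed by the same final path. Hence $\ell=xn+x'(n-1)$ for integers $x$ and $x'$, where $x$ is the difference between the numbers of $n$-cycles used. Since $x\equiv\ell\pmod{n-1}$, we have $|x|\ge\ell$. Consequently,

$$T>n\lfloor(n-1)/2\rfloor.$$

The horizon in Theorem V.2(ii) is therefore optimal up to an additive $O(n)$. In this network, every eigenvalue generically responds to the edge $(\ell,1)$ from horizon $2n$ on. The sum of the eigenvalues does not respond before a horizon of about $n^2/2$.

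### B. Cancellation in the Log-Det and Trace Inverse

Consider the path $1\to\cdots\to5$ with the additional edges $(4,3)$ and $(5,3)$. It has no sinks and has period one, so $(1,3)\in\mathcal S$ for $T\ge10$.

Let $M=A_{\{3,4,5\}}$, and let $W_*$ be the Gramian of $M$ with input at node 3 and horizon $T-2$. After adding the edge $(1,3)$ with weight $w$,

$$A_we_1=a_{21}e_2+we_3,\qquad A_w^te_1=(a_{21}a_{32}I+wM)M^{t-2}e_3\quad(t\ge2),$$

where the last vector is supported on $\{3,4,5\}$. Taking a Schur complement gives

$$\det W=a_{21}^2\,\det(a_{21}a_{32}I+wM)^2\,\det W_*.$$

Its derivative at $w=0$ is a multiple of $\operatorname{tr}M=0$. Thus $\Theta_{W^{-1}}(3,1)=0$ for every controllable realization at every horizon. For the log-det, strong connectivity in Theorem V.2 cannot be replaced by the absence of sinks.

Cancellation also occurs in strongly connected networks at short horizons. Take the ring $1\to2\to3\to1$ with a self-loop at node 1, and let $T=3$. Then $(2,1)\in\mathcal S(\{1\})$. After adding this edge with weight $w$, inversion of the triangular controllability matrix gives

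$$\det W=a_{21}^4a_{32}^2,\qquad \operatorname{tr}W^{-1}=1+\frac{1+a_{11}^2}{a_{21}^2}+\frac{1+a_{11}^2}{a_{21}^2a_{32}^2}+\frac{w^2}{a_{32}^2}.$$

Both derivatives vanish at $w=0$. Hence Theorem III.2(iv) fails for both metrics when $\varepsilon=0$.

### C. Fixed Input Gains

Take the edges $(1,2)$ and $(1,3)$, inputs at all three nodes with gains $(2,1,1)$, and $T\ge2$. With $a=(a_{21},a_{31})^\top$, we have $W_{\{2,3\}}=I+4aa^\top$. Its eigenvalue $1$ does not depend on $a$, although both edges belong to $\mathcal S(\{2,3\})$. Generic weights alone are therefore not sufficient in Theorem III.2(iii).

## VII. Conclusions

For controllable networks with nodal inputs, we have determined the generic finite-horizon ECM support for the trace, each eigenvalue, and the regularized log-det and trace inverse. The restriction found in [1] for stem-bud networks is an instance of a cyclic pattern that constrains every weakly connected network. For strongly connected networks and $T\ge2n^2$, this pattern is generically exact for all four types of metric in [1].

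Two questions remain open for the unregularized log-det and trace inverse. One is to describe their support in every network. The other is whether a horizon linear in $n$ suffices in the strongly connected case.

## Appendix

**Lemma A.1** *(Diagonal scaling removes cancellation).* Let $U,Z\ge0$ be symmetric $\nu\times\nu$ matrices, with $U$ irreducible and nonsingular and $Z\ne0$. Then there is a positive diagonal matrix $D$ such that

$$\operatorname{tr}\big(\operatorname{adj}(\lambda I-DUD)\,DZD\big)\ne0$$

for every eigenvalue $\lambda$ of $DUD$.

*Proof.* The case $\nu=1$ is immediate, so let $\nu\ge2$. For $x\in\mathbb C^\nu$, define

$$\chi(x)=\det(\operatorname{diag}(x)-U),\qquad \psi(x)=\operatorname{tr}\big(\operatorname{adj}(\operatorname{diag}(x)-U)Z\big).$$

For $c>\rho(U)$, the matrix $(cI-U)^{-1}=\sum_{m\ge0}c^{-m-1}U^m$ is entrywise positive. Hence $\psi(c,\dots,c)>0$, and $\psi$ is a non-zero polynomial of degree less than $\nu$.

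The polynomial $\chi$ is irreducible over $\mathbb C$. This is a case of a result in [14], and we include a short argument. Since $\chi$ has degree one in each variable, a non-trivial factorization splits the variables into two non-empty sets, one for each factor. Let $X=x_1\cdots x_\nu$, whose coefficient in $\chi$ is one. For $p$ and $q$ in different sets, the coefficient of $X/(x_px_q)$ must be the product of the coefficients of $X/x_p$ and $X/x_q$. That is,

$$U_{pp}U_{qq}-U_{pq}^2=U_{pp}U_{qq}.$$

So $U_{pq}=0$ for all such $p$ and $q$, contradicting the irreducibility of $U$.

Since $\deg\psi<\deg\chi$, the two polynomials are coprime. Their common zero set $\mathcal Z$ thus has dimension at most $\nu-2$. The cone $\{cx:c\in\mathbb C,\ x\in\mathcal Z\}$ then lies in a proper algebraic subset of $\mathbb C^\nu$, which cannot contain the positive orthant.

Choose a positive vector $z$ outside this cone, and set $D=\operatorname{diag}(z)^{-1/2}$. Then $\lambda I-DUD=D(\operatorname{diag}(\lambda z)-U)D$, and so

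$$\det(\lambda I-DUD)=(\det D)^2\chi(\lambda z),$$

$$\operatorname{tr}\big(\operatorname{adj}(\lambda I-DUD)\,DZD\big)=(\det D)^2\psi(\lambda z).$$

If both vanished, then $\lambda z\in\mathcal Z$, with $\lambda\ne0$ because $U$ is nonsingular. This would place $z$ in the cone, a contradiction. ∎

## References

[1] P. V. Chanekar and J. Cortés, "Encoding impact of network modification on controllability via edge centrality matrix," *IEEE Trans. Control Netw. Syst.*, 2022. Numbering follows arXiv:2107.09890.

[2] F. Pasqualetti, S. Zampieri, and F. Bullo, "Controllability metrics, limitations and algorithms for complex networks," *IEEE Trans. Control Netw. Syst.*, vol. 1, no. 1, pp. 40–52, 2014.

[3] T. H. Summers, F. L. Cortesi, and J. Lygeros, "On submodularity and controllability in complex dynamical networks," *IEEE Trans. Control Netw. Syst.*, vol. 3, no. 1, pp. 91–101, 2016.

[4] P. V. Chanekar, E. Nozari, and J. Cortés, "Energy-transfer edge centrality and its role in enhancing network controllability," *IEEE Trans. Netw. Sci. Eng.*, 2021.

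[5] G. Lindmark and C. Altafini, "Investigating the effect of edge modifications on networked control systems," arXiv:2007.13713.

[6] S. Zhao and F. Pasqualetti, "Discrete-time networks with diagonal controllability Gramian," in *20th IFAC World Congress*, pp. 8297–8302, 2017.

[7] M. Bahavarnia, M. Nadeem, and A. F. Taha, "Improving power systems controllability via edge centrality measures," arXiv:2505.10059.

[8] P. V. Chanekar, B. K. Poolla, and J. Cortés, "Gramian-informed framework for edge flow network analysis against nodal attacks," arXiv:2609.06897.

[9] R. Yamada and K. Sato, "Robustness of controllability scores for stable linear network systems," arXiv:2611.13645.

[10] C.-T. Lin, "Structural controllability," *IEEE Trans. Autom. Control*, vol. 19, no. 3, pp. 201–208, 1974.

[11] C. O. Recke, S. Lumpp, N. Kushnerchuk, J. Oldekop, J. Li, J. I. Coons, and E. Robeva, "Identifiability in graphical discrete Lyapunov models," arXiv:2601.21818.

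[12] C. Poignard, T. Pereira, and J. P. Pade, "Spectra of Laplacian matrices of weighted graphs: structural genericity properties," arXiv:1704.01677.

[13] L. Alon, "Generic Laplace eigenfunctions on metric graphs," arXiv:2203.16111.

[14] A. Al Ahmadieh, "The fiber of the principal minor map," arXiv:2309.00806.

[15] P. Hell and J. Nešetřil, *Graphs and Homomorphisms*. Oxford University Press, 2004.

[16] J. R. Stallings, "Topology of finite graphs," *Invent. Math.*, vol. 71, pp. 551–565, 1983.

[17] R. A. Horn and C. R. Johnson, *Matrix Analysis*, 2nd ed. Cambridge University Press, 2012.

[18] R. A. Brualdi and H. J. Ryser, *Combinatorial Matrix Theory*. Cambridge University Press, 1991.
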